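\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Sol}{\operatorname{Sol}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1.} }{\hfill$\Box$\par\medskip}

\title{Identifiability of colony-dependent asymmetry\\ in cell lineage data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

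\begin{abstract}
Cell colonies are usually pooled under the assumption that they all follow one bifurcating autoregressive model. Here each colony has its own coefficients and its own unknown noise density, which may be related, and the noise pairs are i.i.d.\ within a colony. The same finite genealogy is observed in arbitrarily many independent colonies. If it contains no first cousins, then no non-constant bounded continuous function of the slopes has an identifiable mean, however many generations are followed. This extends the known impossibility result for dynamic panels to i.i.d.\ errors and to any number of periods. The proof relies on the involutivity of characteristic varieties. When sisters are observed together, first cousins are also sufficient to identify the mean coefficients. No finite genealogy identifies the whole law of the slopes, or the mean gap between the old pole and new pole fixed points. Finally, for $m$ complete trees with $n\geq2$ generations, $2\leq m\leq\exp(2^n)$, and under uniform bounds on the variance and density of the noise difference between sisters, the minimax Wasserstein risk for the law of the slope asymmetry is of order $m^{-1/2}+(2^n\log m)^{-1/2}$.
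\end{abstract}

\section{Introduction}
\label{s:intro}
A cell lineage experiment records a trait, such as the growth rate, on the descendants of a founder cell. The bifurcating autoregressive (BAR) process of \citet{CS86} describes the trait of a daughter as an affine function of the trait of her mother, plus noise. After \citet{SMPT05} reported aging in Escherichia coli, \citet{Guy07} gave different coefficients to the two daughters and tested their equality. Inference from one large tree was then developed by \citet{BSG09}, and with missing cells by \citet{DM10} and \citet{SGM11}.

Actual experiments produce many trees of moderate size. \citet{SGM12} analyzed the $94$ colonies of \citet{SMPT05} jointly and found a significant asymmetry, assuming that all colonies share their coefficients. They noted that single-tree estimates cannot separate true differences between small colonies from estimation error. This leaves a basic question open. If every colony has its own coefficients and its own noise law, what do many colonies of bounded size reveal about asymmetry and its variability?

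Along a single lineage, this model is the dynamic panel with random coefficients. \citet{Cha22}, in work first circulated in 1993, and \citet[Proposition~1]{Lee25} proved that two periods do not identify the mean slope when the errors are only required to be conditionally centered; see \citet{Bon25} for a survey. These results do not cover i.i.d.\ errors, which satisfy infinitely many more moment conditions. In the other direction, the law of the coefficients can be recovered under further restrictions on the errors, for instance normality \citep{SLN26}. See also \citet{TY26} and, for exogenous regressors, \citet{AB12} and \citet{BP26}.

Our main result is that i.i.d.\ errors of unknown colony-specific law do not help, and neither does the length of the lineage. Suppose that one fixed lineage is followed for finitely many generations, with or without the sisters of its cells. We construct a population in which the law of the slopes can be moved in every smooth compactly supported direction without changing the law of the data. Only finitely many noise densities are needed, and they can all be taken arbitrarily close to one Gaussian density.

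Branching changes the answer. When sisters are observed together, the mean asymmetry is identifiable if and only if first cousins are observed. A complete tree identifies a very large number of moments of the slopes. Nevertheless, every finite tree identifies the means of only a finite-dimensional space of functions of the slopes. We complement these results with the minimax rate for the law of the slope asymmetry on complete trees, under uniform bounds on the noise and for a number of colonies at most exponential in their size.

Section~\ref{s:methodo} explains the method behind the negative results. The model is defined in Section~\ref{s:model}, and the theorems are stated in Section~\ref{s:inference}. Section~\ref{s:data} discusses their meaning for experiments. Assumptions, quoted results and proofs are collected in the appendices.

\section{Methodology}
\label{s:methodo}
Consider data sets of the form $\Phi(b,\xi_1,\ldots,\xi_N)$. The parameter $b$ varies between data sets, and the $\xi_v$ are i.i.d.\ with a law that also varies. The joint density of $(b,\xi)$ is then symmetric in the $\xi_v$. We look for symmetric signed densities whose image under $\Phi$ is zero and whose marginal in $b$ is not.

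Let $P$ be a differential operator that annihilates every smooth function of the data, for each of the $N!$ ways of ordering the $\xi_v$. Applying the adjoint of $P$ to a test function and symmetrizing gives a signed density with zero image. Its marginal in $b$ is determined by the action of $P$ on functions of $b$ alone.

For example, take two steps of a scalar autoregression, $\Phi=(\xi_1,b\xi_1+\xi_2)$. The functions of the data are annihilated by $V=\partial_b-\xi_1\partial_{\xi_2}$ for one ordering, and by $V'=\partial_b-\xi_2\partial_{\xi_1}$ for the other. The operator
\[
P=\Big(\tfrac12(\xi_1^2-\xi_2^2)V'^2+\xi_1\xi_2V'+\xi_2^2\Big)V
\]
annihilates both families. For a function $\varphi$ of $b$, the average of $P\varphi$ over independent centered $\xi_1,\xi_2$ of unit variance is $\varphi'$. Hence the derivative of any test function is the marginal of an invisible perturbation.

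For larger $N$ there are $N!$ orderings, whose vector fields do not commute, and we have no formula for $P$. We study the ideal of all such operators instead. Away from a singular set, a solution of this ideal splits into pieces indexed by the first innovation used. For a lineage, we prove that the singular set has codimension at least two, so the pieces extend to entire functions. They can then be evaluated at $\xi=0$, where the data do not depend on $b$, and an induction shows that they are constant there. Cousins escape this argument because they produce estimators with poles, such as~\eqref{cousins} below.

The duality between identification and unbiased estimation is familiar \citep{Bon12,Lee25}. So is the representation of symmetric densities as signed mixtures of i.i.d.\ ones \citep{KS06}. Sums of first integrals of several foliations are the subject of web geometry, where they have been studied through linear differential systems \citep{Hen04}.

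\section{Model}
\label{s:model}
We observe $m$ independent colonies. We describe one of them and omit its index. The assumptions are listed in Appendix~\ref{ss:assumptions} and hold throughout.

\subsection{Bifurcating autoregressive model}
The founder is cell $1$. The daughters of cell $k$ are $2k$, of type $0$ (new pole), and $2k+1$, of type $1$ (old pole). Their traits are
\begin{equation}\label{defbar}
X_{2k+i}=a_i+b_iX_k+\veps_{2k+i},\qquad i\in\{0,1\}.
\end{equation}
The slopes $b=(b_0,b_1)$ belong to $B=(-1,1)^2$. We call $\xi_k=(a_0+\veps_{2k},a_1+\veps_{2k+1})$ the \emph{innovation} of cell $k$. Within a colony, the innovations are i.i.d.\ with a density $q$ on $\dR^2$, whose mean is $(a_0,a_1)$. Sisters may thus be correlated.

Each colony draws its own triple $(X_1,b,q)$ from an unknown law $\Pi$, called the \emph{population}. The three components may be dependent. We write $\theta=(a_0,b_0,a_1,b_1)$.

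\subsection{Observation process}
The observed genealogy is a finite set $\dT^*$ of cells that contains the ancestors of its members. The data of a colony are $(X_k)_{k\in\dT^*}$. A \emph{mother} is a cell with at least one observed daughter. Two cells are \emph{first cousins} if their mothers are sisters. Thus $\dT^*$ contains no first cousins if and only if all its mothers lie on one lineage. The complete tree up to generation $n$ is $\dT_n=\{1,\ldots,2^{n+1}-1\}$.

A functional of $\Pi$ is \emph{identifiable} if it takes the same value at any two populations for which it is defined and which give the same law to the data. A functional that is not identifiable has no consistent estimator as $m\to\infty$. The set $\dT^*$ is the same for all colonies; random genealogies are discussed in Section~\ref{s:data}.

\section{Inference}
\label{s:inference}
We first treat genealogies without cousins, then general genealogies, and finally estimation on complete trees.

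\subsection{Genealogies without cousins}

\begin{theorem}\label{th:lineage}
Suppose that $\dT^*$ contains no first cousins. Let $f$ be a continuous probability density on $\dR^2$ with a finite first moment, and let $0<\eta<1$. There are finitely many probability densities $q_1,\ldots,q_r$, with $|q_l-f|\leq\eta f$, that have the following property.

Let $g>0$ be a continuous probability density on $B$, and let $\psi\in C_c^\infty(B)$ have integral zero. Then there are populations $\Pi_t$, defined for all $t$ near $0$, such that
\begin{itemize}
\item under $\Pi_t$, one has $X_1=0$ and $q\in\{q_1,\ldots,q_r\}$ almost surely;
\item under $\Pi_t$, the slopes have density $g+t\psi$;
\item the law of the data does not depend on $t$.
\end{itemize}
In particular, if $\varphi$ is bounded and measurable and $\dE[\varphi(b)]$ is identifiable, then $\varphi$ is constant Lebesgue almost everywhere on $B$.
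\end{theorem}

For $\dT^*=\{1,3,7,\ldots,2^{n+1}-1\}$, this is a statement about the ordinary panel AR(1) model with unit-specific coefficients and i.i.d.\ errors of unit-specific law, for any number $n$ of periods. It also shows that, without cousins, any test of $\dE[b_0-b_1]=0$ of level $\alpha$ has power at most $\alpha$ at some fixed alternative, whatever the number of colonies.

\subsection{Genealogies with cousins}
If cells $4$ and $6$ are observed, the intercept cancels from
\begin{equation}\label{cousins}
\frac{X_4-X_6}{X_2-X_3}=b_0+\frac{\veps_4-\veps_6}{X_2-X_3}.
\end{equation}
Conditioning on $(X_1,X_2,X_3)$ identifies $\dE[b_0]$, as for static panels \citep{Cha92}. Larger trees give much more. For $\lambda\in\dR^2\setminus\{0\}$, let $d_s(\lambda)$ be the number of cells $k$ of generation $s$ such that $2k+i\in\dT^*$ whenever $\lambda_i\neq0$.

\begin{theorem}\label{th:moments}
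The moment $\dE[(\lambda_0b_0+\lambda_1b_1)^p]$ is identifiable for every integer $0\leq p<\prod_{s\geq0}d_s(\lambda)!$. If some generation contains two observed cells of type $i$, then $\dE[a_i]$ and $\dE[b_i]$ are identifiable.
\end{theorem}

Thus $\dT_2$ identifies the means of the slopes. The tree $\dT_3$ identifies all their joint moments up to order $47$, including the variance of $b_0-b_1$ between colonies. Theorems~\ref{th:lineage} and~\ref{th:moments} together give an exact criterion.

\begin{cor}\label{cor:dicho}
Suppose that both daughters of every mother are observed. The following are equivalent.
\begin{enumerate}
\item The genealogy contains first cousins.
\item The mean $\dE[\theta]$ is identifiable.
\item The mean asymmetry $\dE[b_0-b_1]$ is identifiable.
\item Some non-constant bounded continuous function of $b$ has an identifiable mean.
\end{enumerate}
\end{cor}

Cousins do not identify everything, however.

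\begin{theorem}\label{th:finite}
For every finite genealogy there is a finite-dimensional space $\mathcal{S}$ of entire functions on $\dC^2$ with the following property. If $\varphi$ is bounded and measurable and $\dE[\varphi(b)]$ is identifiable, then $\varphi$ agrees almost everywhere on $B$ with an element of $\mathcal{S}$. In particular, neither the law of $b$ nor $\dP(b_0>b_1)$ is identifiable. The mean gap between the fixed points,
\begin{equation}\label{gap}
\dE\Big[\frac{a_0}{1-b_0}-\frac{a_1}{1-b_1}\Big],
\end{equation}
is not identifiable either.
\end{theorem}

\subsection{Estimation of the law of the asymmetry}
Let $G_\Pi$ be the law of $b_0-b_1$, and let $W_1$ be the Wasserstein distance of order one. Fix $C_0\geq2$. Let $\mathcal{C}$ be the class of populations such that, in almost every colony, $\veps_2-\veps_3$ has variance at most $C_0$ and a density bounded by $C_0$.

\begin{theorem}\label{th:rate}
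Suppose that $\dT^*=\dT_n$, with $n\geq2$ and $2\leq m\leq\exp(2^n)$. Then, up to factors depending only on $C_0$,
\[
\inf_{\widehat G}\ \sup_{\Pi\in\mathcal{C}}\ \dE\big[W_1(\widehat G,G_\Pi)\big]\asymp\frac1{\sqrt m}+\frac1{\sqrt{2^n\log m}}.
\]
The lower bound already holds when the innovations are known to be standard Gaussian.
\end{theorem}

In this range, not knowing the noise laws costs only a constant factor. The proof adapts the moment matching method of \citet{KV17}, \citet{HJW18} and \citet{VKVK19} to ratios of the form~\eqref{cousins}.

Theorems~\ref{th:lineage} and~\ref{th:finite} are proved in Appendix~\ref{s:neg}, and Theorems~\ref{th:moments} and~\ref{th:rate} in Appendix~\ref{s:pos}.

\section{Consequences for lineage experiments}
\label{s:data}
\citet{SGM12} model the observed genealogies by a two-type Galton-Watson process independent of the traits. If both types can have two observed daughters, the complete tree $\dT_n$ has positive probability. With $n$ generations, the identifiable functionals are then exactly those of $\dT_n$. Three generations are therefore enough to identify the variability of the slopes between colonies, as measured by their covariance matrix.

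The two comparisons of BAR coefficients made in that paper behave differently. The difference $(a_0-a_1,b_0-b_1)$ has an identifiable mean as soon as $n\geq2$. The difference of the fixed points has no identifiable mean for any $n$.

Microfluidic devices make it possible to follow the old pole cell for many generations \citep{Wang10}. If only this cell and its successive sisters are recorded, Theorem~\ref{th:lineage} applies. It still applies if the records are truncated at bounded random lengths, independently of the traits.

It matters that the lineage is the same in all colonies. Suppose that cells $1$, $2$ and $3$ are measured, and that an independent coin decides which of the two daughters is followed. The conditional means of $X_4$ and of $X_6$ given $(X_1,X_2,X_3)$ are then both identifiable, and \eqref{cousins} again yields $\dE[b_0]$.

\section{Conclusion}
For BAR processes with colony-specific coefficients and i.i.d.\ noise of colony-specific law, observed on a fixed finite genealogy, we have shown that
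\begin{itemize}
\item without first cousins, no non-constant bounded continuous function of the slopes has an identifiable mean;
\item with first cousins, and sisters observed together, the mean coefficients are identifiable;
\item the whole law of the slopes is never identifiable.
\end{itemize}
The negative results concern exact identification. They do not exclude useful bounds from long lineages, and we have not quantified the admissible range of $t$ in Theorem~\ref{th:lineage}. They also use the possibility that the noise law depends on the slopes. We have not determined the exact space of identifiable functions for a branching tree. Nor have we decided whether anything is identifiable when cousins are present but no generation contains two observed cells of the same type.

\appendix
\section{Technical assumptions and notation}
\subsection{Assumptions}
\label{ss:assumptions}
\begin{description}
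\item[(H.1)] Colonies are i.i.d. In each of them, $b\in B$ and $q$ is a probability density on $\dR^2$.
\item[(H.2)] Given $(X_1,b,q)$, the innovations $(\xi_k)_{k\geq1}$ are i.i.d.\ with density $q$.
\item[(H.3)] One has $\dE|X_1|+\dE|\xi_1|<\infty$.
\item[(H.4)] The genealogy $\dT^*$ is finite and deterministic, and has at least one mother.
\end{description}

\subsection{Linear differential systems}
Let $\cD$ be the algebra of differential operators with polynomial coefficients on $\dC^p$, filtered by order. Principal symbols are polynomials in a point $y$ and a covector $\ell$. The symbol of a vector field $V$ is $\ell(V(y))$. The Poisson bracket of the symbols of two vector fields is the symbol of their Lie bracket.

A finitely generated left $\cD$-module $C$ has a characteristic variety $\Ch(C)$, which is an algebraic set of pairs $(y,\ell)$. With $\cO$ the sheaf of holomorphic functions, set $\Sol(C)=\mathrm{Hom}_{\cD}(C,\cO)$. For a left ideal $I$, $\Sol(\cD/I)$ is the sheaf of holomorphic functions annihilated by $I$. We use the following facts. For (D.1--3), see \citet[Chapters 1, 2 and 4]{HTT08}. Fact (D.2) is the involutivity theorem of Sato, Kawai and Kashiwara, proved algebraically by \citet{Gab81}. Fact (D.4) is classical.

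\begin{description}
\item[(D.1)] The set $\Ch(\cD/I)$ is the zero set of the ideal generated by the principal symbols of elements of $I$. Every non-zero element of this ideal that is homogeneous in $\ell$ is such a symbol. If $0\to C'\to C\to C''\to0$ is exact, then $\Ch(C)=\Ch(C')\cup\Ch(C'')$.
\item[(D.2)] The ideal of polynomials vanishing on $\Ch(C)$ is closed under the Poisson bracket.
\item[(D.3)] Suppose that $\Ch(C)\subset\{\ell=0\}$ over a non-empty Zariski open set $\Omega$. Then, on $\Omega$, the module $C$ is locally free of some finite rank $e$ over the regular functions, and $\Sol(C)$ is locally constant of dimension $e$. Moreover, $\mathrm{Ext}^1_{\cD}(C,\cO_y)=0$ for all $y\in\Omega$.
\item[(D.4)] If $Z\subset\dC^p$ is algebraic of codimension at least two, then $\dC^p\setminus Z$ is simply connected. Every holomorphic function on it extends to an entire function.
\end{description}
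Property (D.2) also holds for each irreducible component $\Lambda$ of $\Ch(C)$. Indeed, let $u$ and $v$ vanish on $\Lambda$, and let $w$ vanish on the other components but not identically on $\Lambda$. Then $0=\{wu,wv\}=w^2\{u,v\}$ on $\Lambda$.

\subsection{The ideal of a genealogy}
\label{ss:ideal}
For the negative results, we take $X_1=0$ and add to $\dT^*$ the missing daughters of all mothers. This can only increase the information. Number the mothers from $1$ to $N$ in increasing order of their labels. From now until the end of Appendix~\ref{s:neg}, $\xi=(\xi_1,\ldots,\xi_N)$ denotes a list of $N$ innovations $\xi_v=(\xi_{v,0},\xi_{v,1})$.

Given a permutation $\sigma$, assign $\xi_{\sigma(j)}$ to the $j$-th mother and run~\eqref{defbar}. Let $M^\sigma_v$ be the trait of the mother that receives $\xi_v$. Her daughters have traits
\[
X^\sigma_{v,i}=b_iM^\sigma_v+\xi_{v,i}.
\]
The data are $X=X^{\mathrm{id}}$. Each $M^\sigma_v$ is either zero or a coordinate of $X^\sigma$. Hence $(b,\xi)\mapsto(b,X^\sigma)$ is a polynomial automorphism of $\dC^{2+2N}$. Differentiation in $b_i$ at fixed $X^\sigma$ is the vector field
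\begin{equation}\label{defV}
V^\sigma_i=\partial_{b_i}-\sum_{v=1}^NM^\sigma_v\,\partial_{\xi_{v,i}}.
\end{equation}
Let $\cD$ be the algebra of differential operators in $(b,\xi)$, and set
\[
I_\sigma=\cD V^\sigma_0+\cD V^\sigma_1,\qquad I=\bigcap_\sigma I_\sigma.
\]
The real and imaginary parts of an element of $I$ belong to $I$. Let $\Lambda_\sigma$ be the common zero set of the symbols of $V^\sigma_0$ and $V^\sigma_1$, so that $\Ch(\cD/I_\sigma)\subset\Lambda_\sigma$.

Fix $f$ and $\eta$ as in Theorem~\ref{th:lineage}. Choose a probability density $\kappa\in C_c^\infty(\{f>0\})$ and put $\kappa_N=\kappa^{\otimes N}$. For $P\in\cD$ and a function $\varphi$ of $b$ alone, define
\[
(L_P\varphi)(b)=\int_{\dR^{2N}}(P\varphi)(b,\xi)\,\kappa_N(\xi)\,d\xi.
\]
Then $L_P$ belongs to the algebra $\cD_b$ of polynomial differential operators in $b$. Since $L_{AP}=AL_P$ for $A\in\cD_b$, the set $J=\{L_P:P\in I\}$ is a left ideal of $\cD_b$. A star denotes the formal adjoint.

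\section{Non-identifiability}
\label{s:neg}
The first two subsections apply to every finite genealogy. The last two concern genealogies without cousins.

\subsection{Preliminary results: from operators to populations}

\begin{lemma}\label{lem:perturb}
Let $(P_j)$ be a finite family of real elements of $I$. There are probability densities $q_1,\ldots,q_r$, with $|q_l-f|\leq\eta f$, such that the following holds. Let $g>0$ be a continuous probability density on $B$, and let the $\psi_j\in C_c^\infty(B)$ be real. Let $h$ be the average of $\sum_jP_j^*(\psi_j\kappa_N)$ over the permutations of $\xi_1,\ldots,\xi_N$.

Then, for $t$ near $0$, there are populations $\Pi_t$ with $X_1=0$ and $q\in\{q_1,\ldots,q_r\}$ that all give the same law to the data. The density of $(b,\xi)$ under $\Pi_t$ is its density under $\Pi_0$ plus $th$. The density of $b$ is $g+t\sum_jL_{P_j}^*\psi_j$.
\end{lemma}

\begin{pf}
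The function $h(b,\cdot)$ is a symmetric element of $E^{\otimes N}$. Here $E$ is the real space spanned by $f$ and by finitely many functions $\partial^\gamma(y^\delta\kappa(y))$ on $\dR^2$, which depend only on the $P_j$. Every element of $E$ is bounded by a multiple of $f$. Hence all $q\in E$ of integral one that are close enough to $f$ satisfy $|q-f|\leq\eta f$.

The powers $q^{\otimes N}$ of these densities span the symmetric tensors. Indeed, a linear form vanishing on them defines a homogeneous polynomial on $E$ that vanishes on an open cone. Extracting a basis, we obtain
\[
h(b,\xi)=\sum_{l=1}^rc_l(b)\,q_l^{\otimes N}(\xi),\qquad c_l\in C_c^\infty(B).
\]
Let $T$ be a smooth function of the data. Permuting the innovations turns $T(X)$ into a function of some $X^\sigma$, which is annihilated by every $P_j$. Integration by parts gives $\int T(X)h\,db\,d\xi=0$. In particular, $\sum_l\int c_l=0$.

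Let $\Pi_t$ give to $(b,q_l)$ the density $g(b)/r+tc_l(b)$. For small $|t|$ this is a probability, and the law of $X$ does not depend on $t$. Finally, $\int\varphi(b)h\,db\,d\xi=\sum_j\int\psi_jL_{P_j}\varphi\,db$ for smooth $\varphi$, which gives the density of $b$.
\end{pf}

\begin{lemma}\label{lem:monic}
There are an integer $R\geq1$ and real operators $Q_0,Q_1\in I$ of the form
\[
Q_i=\partial_{b_i}^R+\sum_{|\alpha|<R}\sum_\gamma c_{i,\alpha,\gamma}(b,\xi)\,\partial_b^\alpha\partial_\xi^\gamma .
\]
In particular, $L_{Q_i}$ equals $\partial_{b_i}^R$ plus terms of lower order.
\end{lemma}

\begin{pf}
The module $\cD/I$ embeds in $\bigoplus_\sigma\cD/I_\sigma$, so $\Ch(\cD/I)\subset\bigcup_\sigma\Lambda_\sigma$. The product over $\sigma$ of the symbols of the $V^\sigma_i$ vanishes on this set. By the Nullstellensatz and (D.1), some power of this product is the principal symbol of an element of $I$. Take the same power for both values of $i$, and take real parts. By~\eqref{defV}, the only term of top order without a derivative in $\xi$ is $\partial_{b_i}^R$.
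\end{pf}

\subsection{Finite genealogies}

\begin{pf}[Proof of Theorem~\ref{th:finite}]
Suppose that $\dE[\varphi(b)]$ is identifiable. By Lemma~\ref{lem:perturb}, $L\varphi=0$ on $B$ in the sense of distributions, for every $L\in J$. By Lemma~\ref{lem:monic} and induction on the order, $\cD_b/J$ is generated over $\dC[b]$ by the $\partial_b^\alpha$ with $\alpha_0,\alpha_1<R$. The vector $U$ of the corresponding derivatives of $\varphi$ therefore satisfies
\[
\partial_{b_0}U=A_0(b)U,\qquad\partial_{b_1}U=A_1(b)U,
\]
for polynomial matrices $A_0,A_1$ that do not depend on $\varphi$.

Locally, $U$ belongs to some Sobolev space, and these equations raise its regularity by one at each application. Hence $U$ is smooth. Solve the first equation along $b_1=0$, and then the second one. This shows that $U$ is determined linearly by $U(0)$ and is the restriction of an entire function. The first assertion follows, with $\dim\mathcal{S}\leq R^2$. The indicator of $\{b_0>b_1\}$ does not agree almost everywhere with a continuous function, so its mean is not identifiable.

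Next, put $\bar\xi_i=N^{-1}\sum_v\xi_{v,i}$. The quantity~\eqref{gap} is the mean of the symmetric function
\[
F(b,\xi)=\frac{\bar\xi_0}{1-b_0}-\frac{\bar\xi_1}{1-b_1}.
\]
The function $Q_0F$ is the sum of $R!\,\bar\xi_0(1-b_0)^{-R-1}$ and of terms with poles of order at most $R$ along $b_0=1$. It is therefore not zero. Choose $b^*\in B$ such that the polynomial $p(\xi)=Q_0F(b^*,\xi)$ is not zero, and set $P=pQ_0\in I$. Then $\int\kappa_N\,PF\,d\xi>0$ near $b^*$.

Apply Lemma~\ref{lem:perturb} to $P$, with a non-zero $\psi\geq0$ supported near $b^*$ and with $g$ proportional to $(1-b_0)(1-b_1)$. The mean~\eqref{gap} is finite under $\Pi_t$, and its derivative in $t$ is $\int Fh=\int\psi\kappa_N\,PF>0$.
\end{pf}

\subsection{Brackets along a lineage}
Assume now that there are no first cousins. The $(j+1)$-th mother is then a daughter of the $j$-th one, of some type $w_j$. Thus
\begin{equation}\label{comb}
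M^\sigma_{\sigma(1)}=0,\qquad M^\sigma_{\sigma(j+1)}=X^\sigma_{\sigma(j),w_j},\qquad1\leq j<N.
\end{equation}
The next lemma is the key computation.

\begin{lemma}\label{lem:brackets}
Suppose that $\sigma(1)\neq\tau(1)$. The Lie algebra generated by $V^\sigma_0,V^\sigma_1,V^\tau_0,V^\tau_1$ spans the tangent space of $\dC^{2+2N}$ at every point outside
\[
Z_{\sigma\tau}=\big\{M^\sigma_{\tau(1)}=M^\tau_{\sigma(1)}=0\big\}.
\]
This set has codimension at least two.
\end{lemma}

\begin{pf}
By~\eqref{comb}, the polynomial $M^\sigma_{\tau(1)}$ is a coordinate of a polynomial automorphism, so it is irreducible. It involves $\xi_{\sigma(1)}$ and does not involve $\xi_{\tau(1)}$. The same holds for $M^\tau_{\sigma(1)}$ with the roles exchanged. The two polynomials are thus coprime, which gives the codimension.

By symmetry, it remains to consider a point where $x=M^\sigma_{\tau(1)}$ is not zero. We use the coordinates $(b,X^\sigma)$. In these coordinates, $V^\sigma_i=\partial_{b_i}$, and the $M^\sigma_v$ do not depend on $b$. Put $\Delta_v=M^\tau_v-M^\sigma_v$. Since $X^\tau_{v,i}=X^\sigma_{v,i}+b_i\Delta_v$, relation~\eqref{comb} for $\tau$ gives
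\begin{equation}\label{recDelta}
\Delta_{\tau(1)}=-x,\qquad
\Delta_{\tau(j+1)}=b_{w_j}\Delta_{\tau(j)}+\big(X^\sigma_{\tau(j),w_j}-M^\sigma_{\tau(j+1)}\big).
\end{equation}
The term in parentheses does not depend on $b$.

For $\lambda\in(0,\infty)^2$, set $W=\sum_i\lambda_i(V^\sigma_i-V^\tau_i)$. By~\eqref{defV}, $Wb_i=0$ and $W\xi_{v,i}=\lambda_i\Delta_v$. The components of $W$ in our coordinates therefore satisfy
\begin{equation}\label{compW}
WX^\sigma_{v,i}=b_i\,WM^\sigma_v+\lambda_i\Delta_v .
\end{equation}
Let $\ell$ be a covector at the given point that annihilates the Lie algebra. It annihilates $\partial_{b_0}$ and $\partial_{b_1}$, so $\ell=\sum_{v,i}\ell_{v,i}\,dX^\sigma_{v,i}$. It also annihilates all iterated brackets of $W$ with $\partial_{b_0}$ and $\partial_{b_1}$. Hence, with $X^\sigma$ frozen at its given value, the polynomial
\begin{equation}\label{polb}
b\longmapsto\sum_{v,i}\ell_{v,i}\,(WX^\sigma_{v,i})(b,X^\sigma)
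\end{equation}
vanishes with all its derivatives at one point. It is identically zero.

Restrict to the line $b=z\lambda$, $z\in\dC$. By~\eqref{comb} and~\eqref{compW}, one has $WX^\sigma_{v,i}=\lambda_i\rho_v(z)$ on this line, where
\begin{equation}\label{recrho}
\rho_{\sigma(1)}=\Delta_{\sigma(1)},\qquad
\rho_{\sigma(j+1)}=z\lambda_{w_j}\rho_{\sigma(j)}+\Delta_{\sigma(j+1)} .
\end{equation}
By~\eqref{recDelta}, $\Delta_{\tau(j)}$ has degree $j-1$ in $z$, and its leading coefficient is a positive multiple of $-x$. By induction, the leading coefficient of every $\rho_{\sigma(j)}$ is also a positive multiple of $-x$, because two such coefficients cannot cancel in~\eqref{recrho}. For the same reason, $\deg\rho_{\sigma(j+1)}>\deg\rho_{\sigma(j)}$.

The polynomials $\rho_v$ are thus linearly independent. The vanishing of~\eqref{polb} forces $\ell_{v,0}\lambda_0+\ell_{v,1}\lambda_1=0$ for every $v$. As $\lambda\in(0,\infty)^2$ is arbitrary, $\ell=0$.
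\end{pf}

\subsection{Entire solutions along a lineage}

\begin{proposition}\label{prop:entire}
Suppose that there are no first cousins. If an entire function $F(b,\xi)$ is annihilated by $I$, then $F(b,0)$ does not depend on $b$.
\end{proposition}

\begin{pf}
We argue by induction on $N$, for all sequences of types at once. For $N=1$, one has $V_i^{\mathrm{id}}=\partial_{b_i}$ and the claim is clear. Let $N\geq2$. For $1\leq u\leq N$, put $I^{(u)}=\bigcap_{\sigma(1)=u}I_\sigma$. Define the module $C$ by the exact sequence
\begin{equation}\label{exact}
0\longrightarrow\cD/I\longrightarrow\bigoplus_{u=1}^N\cD/I^{(u)}\longrightarrow C\longrightarrow0,
\end{equation}
where the first map is diagonal.

\emph{Step 1: the characteristic variety of $C$.}
As in Lemma~\ref{lem:monic}, one has $\Ch(\cD/I^{(u)})\subset\bigcup_{\sigma(1)=u}\Lambda_\sigma$. The $N$ canonical generators of $C$ sum to zero. Hence, for every $u_0$, the module $C$ is a quotient of $\bigoplus_{u\neq u_0}\cD/I^{(u)}$. Each point of $\Ch(C)$ thus belongs to $\Ch(\cD/I^{(u)})$ for at least two values of $u$, and
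\[
\Ch(C)\subset\bigcup_{\sigma(1)\neq\tau(1)}\Lambda_\sigma\cap\Lambda_\tau .
\]
An irreducible component of $\Ch(C)$ lies in one of these intersections. By (D.2), the symbols of the whole Lie algebra of Lemma~\ref{lem:brackets} vanish on that component. Let $\Omega$ be the complement of the union of the sets $Z_{\sigma\tau}$, $\sigma(1)\neq\tau(1)$. The lemma shows that $\Ch(C)\subset\{\ell=0\}$ over $\Omega$.

\emph{Step 2: splitting $F$.}
By (D.3), the sequence~\eqref{exact} gives an exact sequence of sheaves on $\Omega$,
\[
0\longrightarrow\Sol(C)\longrightarrow\bigoplus_u\Sol(\cD/I^{(u)})\longrightarrow\Sol(\cD/I)\longrightarrow0,
\]
in which the surjection is the sum. The sheaf $\Sol(C)$ is locally constant, and $\Omega$ is simply connected by (D.4). Hence $H^1(\Omega,\Sol(C))=0$, and the sum is also surjective on global sections. We obtain $F=\sum_uF_u$, where $F_u$ is holomorphic on $\Omega$ and annihilated by $I^{(u)}$. By (D.4), each $F_u$ extends to an entire function. The decomposition and the differential equations extend by continuity.

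\emph{Step 3: removing the first division.}
Fix $u$. When $\sigma(1)=u$, one has $X^\sigma_{u,i}=\xi_{u,i}$, and the second mother has trait $y=\xi_{u,w_1}$. For $v\neq u$, put $\xi'_{v,i}=\xi_{v,i}+(b_i-1)y$. This is a polynomial change of coordinates with polynomial inverse, and
\[
X^\sigma_{v,i}-y=b_i(M^\sigma_v-y)+\xi'_{v,i}.
\]
The shifted traits are those of the lineage with $N-1$ mothers, founder trait $0$ and innovations $\xi'$. In the coordinates $(b,\xi_u,\xi')$, the fields $V^\sigma_i$ with $\sigma(1)=u$ are therefore exactly the fields of this shorter lineage. They act on $(b,\xi')$ only, and their coefficients do not involve $\xi_u$.

It follows that the ideal $I'$ of the shorter lineage is contained in $I^{(u)}$, and that its elements commute with restriction to $\{\xi_u=0\}$. The restriction of $F_u$ to this set, on which $\xi'_v=\xi_v$, is thus an entire function annihilated by $I'$. By the induction hypothesis, $F_u(b,0)$ is constant. Summing over $u$ completes the proof.
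\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:lineage}]
Let $\varphi(b)$ be an entire function annihilated by $J$, and let $P\in I$. For every polynomial $p(\xi)$ one has $pP\in I$, so $\int p\,(P\varphi)\,\kappa_N\,d\xi=0$. For fixed $b$, the function $P\varphi$ is itself a polynomial in $\xi$. Taking for $p$ its conjugate gives $P\varphi=0$. By Proposition~\ref{prop:entire}, $\varphi$ is constant. Conversely, $J$ annihilates the constants, that is,
\[
J\subset\cD_b\partial_{b_0}+\cD_b\partial_{b_1}.
\]
By Lemma~\ref{lem:monic}, $\Ch(\cD_b/J)\subset\{\ell=0\}$. By (D.3), $\cD_b/J$ is locally free over $\dC[b]$. As $\dC^2$ is simply connected, its rank is the dimension of its space of entire solutions, which is one. The natural surjection
\[
\cD_b/J\longrightarrow\cD_b/(\cD_b\partial_{b_0}+\cD_b\partial_{b_1})=\dC[b]
\]
is a surjection between locally free modules of rank one, hence an isomorphism. There are therefore $P_0,P_1\in I$ with $L_{P_i}=\partial_{b_i}$, and we may take them real.

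Let $q_1,\ldots,q_r$ be the densities that Lemma~\ref{lem:perturb} associates with $(P_0,P_1)$. Any $\psi\in C_c^\infty(B)$ of integral zero can be written as $-\partial_{b_0}\psi_0-\partial_{b_1}\psi_1$ with $\psi_i\in C_c^\infty(B)$. Thus $\psi=\sum_iL_{P_i}^*\psi_i$, and the lemma provides the populations $\Pi_t$. Finally, if $\dE[\varphi(b)]$ is identifiable, then $\int\varphi\psi=0$ for all such $\psi$, so $\varphi$ is constant almost everywhere.
\end{pf}

\section{Identification and estimation with cousins}
\label{s:pos}
We return to the cell labels of Section~\ref{s:model}.

\subsection{Identification of moments}
Within one generation the problem is a static regression. We use a linear form that takes distinct values under all permutations, as in the Galois resolvent. Repeating the interpolation nodes then makes the numbers of moments multiply across generations.

\begin{pf}[Proof of Theorem~\ref{th:moments}]
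Put $\beta=\lambda_0b_0+\lambda_1b_1$ and $K_s=\prod_{s'\geq s}d_{s'}(\lambda)!$. Let $\cG_s$ be generated by the data up to generation $s$. We show by backward induction that the law of the data determines $\dE[\beta^p|\cG_s]$ for all $p<K_s$. At the last generation, $K_s=1$ and there is nothing to prove.

Assume the claim for $s+1$, and let $d=d_s(\lambda)$. If $d\leq1$, it suffices to condition on $\cG_s$. Otherwise, let $x\in\dR^d$ list the traits of the cells $k$ counted by $d$, and let $Y$ list the corresponding observed values $\lambda_0X_{2k}+\lambda_1X_{2k+1}$. Then $Y=\beta x+\zeta$, where $\zeta$ is exchangeable given $(\beta,\cG_s)$.

The innovations have densities, so the coordinates of $x$ are almost surely distinct. We can therefore choose a $\cG_s$-measurable rational vector $t$ such that the $d!$ numbers $z_\sigma=\langle\sigma t,x\rangle$ are distinct. For rational $\delta>0$, use a regular conditional law to define
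\[
H_\delta(z)=\dE\big[\exp(\ii z\beta+\ii\delta\langle t,\zeta\rangle)\,\big|\,\cG_s\big].
\]
By exchangeability,
\[
H_\delta^{(j)}(\delta z_\sigma)=\ii^j\,\dE\Big[\dE[\beta^j|\cG_{s+1}]\,e^{\ii\delta\langle\sigma t,Y\rangle}\,\Big|\,\cG_s\Big].
\]
For $j<K_{s+1}$, the right-hand side is determined by the law of the data.

Let $p<d!\,K_{s+1}$. Choose $p+1$ nodes among the $\delta z_\sigma$, each repeated at most $K_{s+1}$ times. The divided difference of $H_\delta$ at these nodes is determined. By the Hermite-Genocchi formula, it is an average of $H_\delta^{(p)}/p!$ over their convex hull. Since $\beta$ is bounded, it tends to $\ii^p\dE[\beta^p|\cG_s]/p!$ as $\delta\to0$. This completes the induction, and the case $s=0$ gives the moments.

Finally, suppose that generation $s+1$ contains two observed cells of type $i$, and let $2k+i$ be one of them. Then $\dE[b_i|\cG_s]$ is determined, and so is $\dE[a_i]=\dE[X_{2k+i}]-\dE\big[X_k\dE[b_i|\cG_s]\big]$.
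\end{pf}

\subsection{Minimax rate}
Here $\beta=b_0-b_1$, and $C$ denotes positive constants depending only on $C_0$.

\begin{pf}[Proof of Theorem~\ref{th:rate}, upper bound]
For $n\leq6$, the number $m$ is bounded and any estimator supported in $[-2,2]$ will do. Let $n\geq7$, and put $d=2^{n-2}$ and $\nu=\lceil(\log m)/100\rceil$. Then $3\nu+1\leq d/4$.

Set $Y_k=X_{2k}-X_{2k+1}$. Call a cell $k$ of generation $n-2$ good if $|Y_k|\geq1/(4C_0)$. Given $(b,q)$ and the traits up to generation $n-2$, these $d$ cells are good independently, each with probability at least $1/2$. Let $A$ be the event that at least $d/4$ of them are good. By Hoeffding's inequality, $\dP(A^c)\leq e^{-d/8}$.

Condition now on $(b,q)$ and on the traits up to generation $n-1$, and work on $A$. For good $k$, the ratios $(Y_{2k}-Y_{2k+1})/Y_k$ are independent, with mean $\beta$ and variance at most $32C_0^3$. Average them over $3\nu+1$ disjoint blocks of size $\lfloor d/(12\nu+4)\rfloor$. This gives independent variables $U_1,\ldots,U_{3\nu+1}$ with mean $\beta$ and variance at most $v=C\nu2^{-n}$.

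Let $\tilde\beta$ be the median of the last $2\nu+1$ of them. At least $\nu+1$ of these are as far from $\beta$ as $\tilde\beta$ is. Summing over subsets of size $\nu+1$ gives
\begin{equation}\label{median}
\dE|\tilde\beta-\beta|^{2\nu+2}\leq\binom{2\nu+1}{\nu+1}v^{\nu+1}\leq(4v)^{\nu+1}.
\end{equation}
Define
\[
\Psi(u)=\mathbf{1}_A\,e^{\ii u\tilde\beta}\sum_{j=0}^{\nu}\frac{(\ii u)^j}{j!}\prod_{l=1}^j(U_l-\tilde\beta).
\]
Given $\tilde\beta$, the $j$-th product has mean $(\beta-\tilde\beta)^j$. By~\eqref{median}, its second moment is at most $\dE[(v+(\beta-\tilde\beta)^2)^j]\leq(5v)^j$.

Put $K=e^{-101}\nu/(2\sqrt v)$, so that $K\asymp\sqrt{2^n\log m}$. Remove the conditioning. For $0\leq u\leq K$, Taylor's formula and~\eqref{median} yield
\begin{align*}
\big|\dE\Psi(u)-\dE e^{\ii u\beta}\big|&\leq e^{-d/8}+\frac{(2u\sqrt v)^{\nu+1}}{(\nu+1)!}\leq\frac CK+\frac1m,\\
\dE|\Psi(u)|^2&\leq e^{2u\sqrt{5v}}\leq e^{\nu u/K}.
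\end{align*}
Write $\|\chi\|^2=\sum_{1\leq u\leq K}|\chi(u)|^2/u^2$, the sum being over integers. Let $\bar\Psi$ be the average of $\Psi$ over the $m$ colonies, and let $\chi_G$ denote the characteristic function of a law $G$. Splitting the sum at $u=K/\nu$ gives
\[
\dE\|\bar\Psi-\chi_{G_\Pi}\|^2\leq C\Big(\frac1{K^2}+\frac1m+\frac{\nu e^\nu}{Km}\Big)\leq C\Big(\frac1{K^2}+\frac1m\Big),
\]
because $\nu e^\nu\leq C\sqrt m$. Let $\widehat G$ minimize $\|\bar\Psi-\chi_G\|$ over the laws on $[-2,2]$.

A $1$-Lipschitz function on $[-2,2]$ extends to a $2\pi$-periodic $2$-Lipschitz function. Convolution with a Jackson kernel approximates it within $C/K$ by a trigonometric polynomial of degree at most $K$, without increasing the moduli of its Fourier coefficients. Parseval's identity for the derivative and the Cauchy-Schwarz inequality then give
\[
W_1(G,G')\leq C/K+C\|\chi_G-\chi_{G'}\|
\]
for all laws on $[-2,2]$. Since $\|\chi_{\widehat G}-\chi_{G_\Pi}\|\leq2\|\bar\Psi-\chi_{G_\Pi}\|$, the upper bound follows.
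\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:rate}, lower bound]
Take standard Gaussian innovations, $X_1=0$, $b_1=0$ and $b_0=z$. Let $p_z$ be the density of the data, and let $N=2^n-1$. This density is entire in $z$, and for real $x,y$,
\[
|p_{x+\ii y}|=p_x\exp\Big(\frac{y^2}2\sum_{k\leq N}X_k^2\Big).
\]
Under $p_x$ with $|x|\leq1/2$, the Euclidean norms satisfy $|X|\leq|X|/2+|\veps|$. The sum above is thus at most $4|\veps|^2$. Put $\nu=\lceil\log m\rceil\leq2^n$ and $\rho=\frac14\sqrt{\nu2^{-n}}$. For complex $|z|\leq\rho$,
\[
\|p_z\|_1\leq(1-4\rho^2)^{-N}\leq e^{8N\rho^2}\leq e^\nu .
\]
By Cauchy's formula, the $j$-th Taylor coefficient of $p_z$ at $0$ has $L^1$ norm at most $e^\nu\rho^{-j}$.

Let $S$ be uniform on $\{0,\ldots,\nu\}$, and let $G$ and $G'$ be the laws of
\[
\frac\rho{10}\cos\frac{2S\pi}{\nu+1}\qquad\text{and}\qquad\frac\rho{10}\cos\frac{(2S+1)\pi}{\nu+1}.
\]
They have the same moments up to order $\nu$. Their atoms alternate, and their distribution functions differ by $1/(\nu+1)$ on $(-\rho/10,\rho/10)$. Hence $W_1(G,G')=\rho/(5\nu+5)$, which is of order $(2^n\log m)^{-1/2}$. On the other hand,
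\[
\Big\|\int p_z\,(G-G')(dz)\Big\|_1\leq2e^\nu\sum_{j>\nu}10^{-j}\leq e^{-\nu}\leq\frac1m .
\]
The two laws of the $m$ colonies are thus at total variation distance at most $1/2$. Le Cam's two-point inequality gives the second term of the rate. For the first term, apply the same inequality to two laws of $z$ on $\{0,1/2\}$ that give mass $1/2$ and $1/2+1/(4\sqrt m)$ to $0$. Their $m$-fold products are at total variation distance bounded away from one, and so are the laws of the data.
\end{pf}

\end{document}
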